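# A Convergent Compactified Gradient Flow for LQR Synthesis under Passivity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lifted gradient flow of Gießler and Hohmann decreases a linear quadratic regulator (LQR) cost while keeping a state-feedback gain strictly passivating. Its convergence and the Karush–Kuhn–Tucker (KKT) property of its limit points were left open. We show that both can fail: for a system of order five, the gain accumulates on a circle that contains no KKT point. We then modify the flow by compactifying the storage matrix and adding a weighted Euclidean term to the metric. The new flow retains global existence, strict passivity, and descent. Under the same assumptions, every trajectory also has finite length, so the gain converges. The limit is a KKT point whenever it is feasible, even if the storage matrix becomes singular or unbounded. Feasibility is automatic for a scalar port and for a feedthrough matrix with positive definite symmetric part. No constraint qualification, strict complementarity, or isolation of stationary points is assumed. The same conclusions hold for the explicit Euler method with a constant step size.

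## I. Introduction

Passivity of a closed loop makes it suitable for interconnection, while the LQR cost measures its performance in isolation. Minimizing this cost over the passivating state-feedback gains is a nonconvex problem [2]. Gießler and Hohmann [1] lift the feasible set to a convex set and follow a gradient flow in a logarithmic barrier metric. Their main result [1, Theorem 2] gives global existence, strict passivity, and descent. If the gain converges and the storage matrix has a positive definite limit, it also gives one part of a necessary optimality condition. The characterization of the limit points is posed as an open problem in [1, Section VII].

Two obstacles stand in the way of a convergence theorem. First, the boundary lies at infinite distance in a logarithmic barrier metric, so the usual finite-length argument does not apply. Second, the storage matrix may degenerate while the gain stays bounded.

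This paper shows that the first obstacle does cause nonconvergence, and it constructs a flow that overcomes both.

### A. Literature Review

*Riemannian Gradient Flows:* Hessian–Riemannian flows for convex programs are analyzed in [3], and a nonconvex discretization is studied in [4]. Ding and Toh [5] show stationarity of limits of interior flows, and of accumulation points under complementarity or isolation conditions. Chen, Fan, and So [6] prove convergence of bounded mirror flows for definable objectives and separable kernels with closed domain, which excludes logarithmic barriers. For follow-the-regularized-leader dynamics, [7] gives a smooth nonanalytic counterexample, and a convergence theorem for analytic objectives on polytopes with Euclidean regularization. Metrics that combine a Euclidean term with a singular term, or that arise from squared slack variables, appear in [8], [9]. We use a matrix version of squared slacks as a comparison metric.

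*Feasible Methods:* Inner convex approximations of bilinear matrix inequalities yield stationary accumulation points under boundedness and regularity assumptions [10]. The moving balls method converges for semialgebraic scalar constraints under compactness and a constraint qualification [11]. Safe gradient flows for matrix inequalities are locally stable at isolated nondegenerate minimizers [12]. The assumptions of [1] do not supply the boundedness or nondegeneracy that these results need.

### B. Contributions

1. A flow with the guarantees of [1, Theorem 2] whose trajectories all converge and whose feasible limits are all KKT points (Theorem 1).
2. A constant-step discretization with the same convergence properties (Theorem 2).
3. An answer to the open problem for the flow of [1]: its nondegenerate limits are KKT points, but it need not have any KKT accumulation point (Theorem 3).

### C. Notation

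Matrices and tuples of matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The symmetric $n\times n$ matrices form $\mathbb S^n$, and $\mathrm D\Upsilon[v]$ is the derivative of $\Upsilon$ in the direction $v$. The letter $c$ denotes positive constants that may change from line to line.

## II. Preliminaries

### A. Passivity

Consider the closed loop
$$\dot x=A_Kx+B_dd,\qquad y=Cx+Dd,\qquad A_K=A-B_uK, \tag{1}$$
with $x\in\mathbb R^n$, $d,y\in\mathbb R^p$, and $K\in\mathbb R^{m\times n}$. For vectors, or matrices with equally many columns, put
$$q_K(x,\lambda,d)=2\langle d,Cx+Dd\rangle-2\langle\lambda,A_Kx+B_dd\rangle .$$
A matrix $P\succ0$ is a *certificate* of $K$ if $q_K(x,Px,d)\ge0$ for all $x,d$, that is, if $\frac12x^\top Px$ is a storage function. The gains with a certificate form $\mathcal P^0$. Those with a certificate satisfying $q_K(x,Px,d)\ge c\|x\|^2$ form $\mathcal P^+$.

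Let $\mathcal K$ be the set of gains for which $A_K$ is Hurwitz. For $K\in\mathcal K$, let $\mathcal G_K$ be the transfer matrix of (1) and $\Phi_K(\omega)=\mathcal G_K(i\omega)+\mathcal G_K(i\omega)^*$. By the positive real lemma, a certificate implies $\Phi_K\succeq0$, and the converse holds for minimal realizations [13, Lemma 6.2].

### B. LQR Cost

For $Q\succeq0$, $R\succ0$, and $K\in\mathcal K$, the cost is
$$f_K=\operatorname{tr}\big((Q+K^\top RK)Y_K\big),\qquad A_KY_K+Y_KA_K^\top+I=0.$$
It is rational and nonnegative. Under Assumption 1 below, its sublevel sets are compact and the LQR gain $K^*$ is its only stationary point [1, Section II-B].

### C. Łojasiewicz Inequality

**Lemma 1.** *Let $\mathcal M$ be a compact semialgebraic set, let $f$ be semialgebraic and smooth near $\mathcal M$, and let $\bar f\in\mathbb R$. There are $c,\epsilon>0$ and $\vartheta\in(\frac12,1)$ such that the gradient of $f$ along $\mathcal M$ has norm at least $c|f-\bar f|^\vartheta$ at every point with $|f-\bar f|<\epsilon$ near which $\mathcal M$ is a smooth submanifold.*

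This is [14, Theorem 3.1] for the sum of $f$ and the indicator function of $\mathcal M$, combined with a finite cover of $\mathcal M\cap\{f=\bar f\}$.

## III. Problem Formulation

Throughout, we use the standing assumption of [1].

**Assumption 1.** $(A,B_u)$ is stabilizable, $(Q^{1/2},A)$ is detectable, $\operatorname{rank}B_u=m$, and $\mathcal P^+\ne\emptyset$.

The problem is
$$\min f_K\quad\text{s.t.}\quad K\in\mathcal K\cap\mathcal P^0. \tag{2}$$
Let $U\in\mathbb R^{p\times r}$ and $V$ be orthonormal bases of the range and kernel of $D+D^\top$. Set $\Lambda=U^\top(D+D^\top)U$ and
$$\bar N(Z,W)=\begin{bmatrix}AZ+ZA^\top-B_uW-W^\top B_u^\top&(B_d-ZC^\top)U\\ \ast&-\Lambda\end{bmatrix}.$$
The convex set $\mathcal L^0$ is defined by $Z\succ0$, $ZC^\top V=B_dV$, and $\bar N\preceq0$. Its dense subset $\mathcal L^+$ is defined by $\bar N\prec0$. Under the equality constraint,
$$q_K(Z\lambda,\lambda,d)=-\Big\langle\begin{bmatrix}\lambda\\U^\top d\end{bmatrix},\bar N(Z,KZ)\begin{bmatrix}\lambda\\U^\top d\end{bmatrix}\Big\rangle. \tag{3}$$
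By [1, Theorem 1], $Z^{-1}$ certifies $K$ exactly when $(Z,KZ)\in\mathcal L^0$, and $\mathcal L^+$ corresponds to the open set $\mathcal P^+\subseteq\mathcal K$. The margin is $\delta=\min\{\lambda_{\min}(Z),\lambda_{\min}(-\bar N)\}$.

In affine coordinates $\theta$ on $\mathcal L^+$, the *lifted flow* of [1] is
$$\dot\theta=-\big(\nabla^2\mathcal B+J_K^\top\Pi_{\mathcal T}J_K\big)^{-1}\nabla F. \tag{4}$$
Here $F=f_{WZ^{-1}}$ and $\mathcal B=-\log\det(-\bar N)-\log\det Z$. Further, $J_K$ is the Jacobian of $\theta\mapsto K$, and $\Pi_{\mathcal T}$ projects orthogonally onto $\mathcal T=\{\Sigma B_u^\top Z^{-1}\mid\Sigma^\top=-\Sigma\}$.

We call $\bar K\in\mathcal K\cap\mathcal P^0$ a *KKT point* of (2) if it has a certificate $\bar P$ with
$$\langle\nabla f_{\bar K},(W-\bar KZ)\bar P\rangle\ge0\qquad\text{for all }(Z,W)\in\mathcal L^0. \tag{5}$$
This is the first-order condition for $F$ on $\mathcal L^0$ at $(\bar P^{-1},\bar K\bar P^{-1})$. Since $\mathcal L^+\neq\emptyset$, it is equivalent to the existence of Lagrange multipliers. Taking $Z=\bar P^{-1}$ and $W=\bar KZ+\Sigma B_u^\top$ with $\Sigma+\Sigma^\top\succeq0$ shows that $\nabla f_{\bar K}\bar PB_u$ is symmetric and positive semidefinite. Of this consequence, [1, Theorem 2(vii)] obtains the symmetry.

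## IV. Compactified Formulation

### A. Bounded Certificates

We replace $Z$ by $T=(I+Z)^{-1}$. The graph of $P=Z^{-1}$ is then $\{((I-T)\xi,T\xi)\mid\xi\in\mathbb R^n\}$, a Lagrangian subspace that remains meaningful when $P$ degenerates. Such descriptions of storage are familiar from port-Hamiltonian theory [15].

With $E=(B_d+C^\top)V$, define the affine space
$$\mathcal A=\{z=(K,T)\in\mathbb R^{m\times n}\times\mathbb S^n\mid TE=C^\top V\}.$$
Let $\mathcal A_0$ be its direction space, and write $f(z)=f_K$. Define
$$\Upsilon(z)=\begin{bmatrix}-TA_K(I-T)-(I-T)A_K^\top T&\big((I-T)C^\top-TB_d\big)U\\ \ast&\Lambda\end{bmatrix}$$
and $\mathcal Z=\{z\in\mathcal A\mid K\in\mathcal K,\ \Upsilon(z)\succ0\}$. For $z\in\mathcal A$,
$$q_K((I-T)\xi,T\xi,d)=\Big\langle\begin{bmatrix}\xi\\U^\top d\end{bmatrix},\Upsilon(z)\begin{bmatrix}\xi\\U^\top d\end{bmatrix}\Big\rangle. \tag{6}$$

**Lemma 2.** *The map $(Z,W)\mapsto(WZ^{-1},(I+Z)^{-1})$ is a bijection from $\mathcal L^+$ onto $\mathcal Z$. On $\mathcal Z$, we have $0\prec T\prec I$ and $\delta\ge\lambda_{\min}(\Upsilon)/\max\{1,2\|A_K\|\}$.*

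*Proof.* For invertible $T$ and $Z=T^{-1}-I$, the two equality constraints are equivalent, and
$$\Upsilon=-\operatorname{diag}(T,I)\,\bar N(Z,KZ)\operatorname{diag}(T,I).$$
Hence $\mathcal L^+$ maps injectively into $\mathcal Z$. Conversely, let $z\in\mathcal Z$. Testing the leading block of $\Upsilon$ with an eigenvector of $T$ with eigenvalue $\mu$ gives
$$0<\lambda_{\min}(\Upsilon)\le2\|A_K\|\,|\mu(1-\mu)|.$$
Thus $T$ is invertible and $A_KZ+ZA_K^\top\prec0$. Since $A_K$ is Hurwitz, $Z\succ0$. The bound follows from $(1-\mu)/\mu\ge\mu(1-\mu)$ and $T^{-2}\succeq I$. ∎

### B. Multipliers at Degenerate Certificates

The next result transfers multipliers from a possibly degenerate $T$ to every certificate of the same gain. Its first step splits the multiplier into sinusoids, in the manner of Rantzer's proof of the KYP lemma [16].

**Proposition 1.** *Let $\bar z=(\bar K,T)\in\mathcal A$ satisfy $\Upsilon(\bar z)\succeq0$ and $\bar K\in\mathcal K\cap\mathcal P^0$. Suppose that $0\ne X\succeq0$, $\langle X,\Upsilon(\bar z)\rangle=0$, and, for some $g\in\mathbb R^{m\times n}$,*
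$$\langle X,\mathrm D\Upsilon(\bar z)[\Delta K,\Delta T]\rangle=\langle g,\Delta K\rangle\qquad\text{on }\mathcal A_0. \tag{7}$$

*(a) For every certificate $\bar P$ of $\bar K$, the quantity $\langle g,(W-\bar KZ)\bar P\rangle$ is nonnegative on $\mathcal L^0$ and positive on $\mathcal L^+$. In particular, $g\ne0$.*

*(b) $\langle g,K-\bar K\rangle\ge-c\|K-\bar K\|^2$ for all $K\in\mathcal P^0$ near $\bar K$.*

*Proof.* *Step 1: decomposition.* Factor $X=\left[\begin{smallmatrix}\xi\\w\end{smallmatrix}\right]\left[\begin{smallmatrix}\xi\\w\end{smallmatrix}\right]^\top$, and put
$$x=(I-T)\xi,\quad\lambda=T\xi,\quad d=Uw,\quad a=A_{\bar K}x+B_dd,\quad b=C^\top d-A_{\bar K}^\top\lambda.$$
Complementarity gives $\Upsilon(\bar z)\left[\begin{smallmatrix}\xi\\w\end{smallmatrix}\right]=0$. The first block row of this equation reads
$$Ta=(I-T)b. \tag{8}$$
By (6), the left side of (7) equals $2\langle\lambda,B_u\Delta Kx\rangle-2\langle a+b,\Delta T\xi\rangle$. Let $\Pi$ be the orthogonal projector onto $\ker E^\top$. The admissible variations are the symmetric $\Delta T=\Pi\Delta T\Pi$. Therefore $g=2B_u^\top\lambda x^\top$, and $\Pi(a+b)(\Pi\xi)^\top$ is skew-symmetric.

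After an orthogonal change of columns, $\xi=[\xi_1\ \xi_2]$, where $\Pi\xi_1$ has full column rank and $\Pi\xi_2=0$. Either block may be empty. Partition the other matrices accordingly. If $LN^\top$ is skew-symmetric and $N$ has full column rank, then $L=N\Omega$ with $\Omega$ skew-symmetric. Thus
$$a_1+b_1+Ew'=\xi_1\Omega$$
for some $w'$ and some $\Omega=-\Omega^\top$.

Replace $d_1$ by $d_1+Vw'$. This adds $Ew'$ to $a_1+b_1$. It preserves (8), because $TB_dV=(I-T)C^\top V$, and it does not change $U^\top d$. Now (8) gives
$$A_{\bar K}x_1+B_dd_1=x_1\Omega,\qquad C^\top d_1-A_{\bar K}^\top\lambda_1=\lambda_1\Omega. \tag{9}$$
Moreover, $\xi_2=Ew''$ for some $w''$, so $x_2=B_dVw''$ and $\lambda_2=C^\top Vw''$. Consequently,
$$Z\lambda_2=x_2\qquad\text{for all }(Z,W)\in\mathcal L^0. \tag{10}$$
By (6), $q_{\bar K}(x_j,\lambda_j,d_j)=0$ for $j=1,2$.

*Step 2: $\lambda=\bar Px$.* The matrices $\lambda_1^\top x_1$ and $x_1^\top\bar Px_1$ are symmetric, and $\Omega$ is skew-symmetric. Hence (9) yields
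$$q_{\bar K}(x_1,\bar Px_1,d_1)=2\langle d_1,Cx_1+Dd_1\rangle=q_{\bar K}(x_1,\lambda_1,d_1)=0.$$
So $(x_1,d_1)$ minimizes the nonnegative form $q_{\bar K}(x,\bar Px,d)$. Differentiating in $x$ gives
$$C^\top d_1-A_{\bar K}^\top\bar Px_1=\bar Px_1\Omega.$$
Thus $\bar Px_1$ and $\lambda_1$ solve the same Sylvester equation. Its solution is unique, since $A_{\bar K}$ is Hurwitz and $\Omega$ has imaginary spectrum. Together with (10), this shows $\lambda=\bar Px$. Since $\xi=x+\lambda$ and $X\ne0$, it also shows $(\lambda,U^\top d)\ne0$.

*Step 3: statement (a).* Let $(Z,W)=(Z,KZ)\in\mathcal L^0$. By (9) and (10),
$$q_{\bar K}(Z\lambda,\lambda,d)=2\langle b,Z\lambda-x\rangle=2\operatorname{tr}\big(\Omega^\top\lambda_1^\top(Z\lambda_1-x_1)\big)=0.$$
Therefore
$$q_K(Z\lambda,\lambda,d)=2\langle\lambda,B_u(K-\bar K)Z\bar Px\rangle=\langle g,(W-\bar KZ)\bar P\rangle,$$
and (a) follows from (3).

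*Step 4: statement (b).* For $K\in\mathcal K$, let $\tilde x_K$ solve $A_K\tilde x_K+B_dd_1=\tilde x_K\Omega$, and define the smooth function
$$\chi(K)=2\langle d_1,C\tilde x_K+Dd_1\rangle+q_K(x_2,\lambda_2,d_2).$$
Then $\chi(\bar K)=0$. If $P$ certifies $K$, then
$$\chi(K)=q_K(\tilde x_K,P\tilde x_K,d_1)+q_K(x_2,Px_2,d_2)\ge0.$$
The derivative $x'$ of $\tilde x_K$ at $\bar K$ satisfies $A_{\bar K}x'-x'\Omega=B_u\Delta Kx_1$. By (9), $\langle d_1,Cx'\rangle=\langle\lambda_1,B_u\Delta Kx_1\rangle$. Hence $\nabla\chi(\bar K)=g$, and Taylor's theorem gives (b). ∎

### C. Limits of Passivating Gains

**Lemma 3.** *A gain $K\in\mathcal K\cap\operatorname{cl}(\mathcal P^+)$ belongs to $\mathcal P^0$ if (1) is minimal or $\det\Phi_K\not\equiv0$. It always belongs to $\mathcal P^0$ if $D+D^\top\succ0$ or $p=1$.*

*Proof.* By continuity, $\Phi_K\succeq0$, which settles the minimal case.

Suppose $\det\Phi_K\not\equiv0$. Let $\pi(s)$ be the monic real polynomial whose roots are the imaginary-axis zeros of $\det(\mathcal G_K(s)+\mathcal G_K(-s)^\top)$, with multiplicity. Choose distinct $a_1,a_2>0$ outside the spectrum of $-A_K$, and put $w_j(s)=\pi(s)/(s+a_j)^k$. For large $k$, these functions are strictly proper and
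$$|w_j(i\omega)|^2\le c\det\Phi_K(\omega)\le c\,\lambda_{\min}(\Phi_K(\omega)).$$
Add a port $(e,y_e)$ of dimension $n$ by
$$\dot x=A_Kx+B_dd+\epsilon w_1(s)e,\qquad y_e=e+\epsilon w_2(s)x,$$
using $nk$ states for each filter. The transfer matrix from $e$ to $y_e$ is $I+\epsilon^2w_1w_2(sI-A_K)^{-1}$. Its three groups of poles are disjoint and do not cancel, so it has McMillan degree $n+2nk$. The extended system is therefore minimal.

The matrix $\Phi$ of the extended system has leading block $\Phi_K$. Its trailing block is at least $I$ for small $\epsilon$, and its off-diagonal block has norm at most $c\epsilon\lambda_{\min}(\Phi_K)^{1/2}$. It is thus positive semidefinite for small $\epsilon>0$, and the extended system has a positive definite quadratic storage function. In its dissipation inequality, set $e$ and the first filter state to zero, and choose the second filter state to minimize the storage. Both filter terms vanish, so the minimized storage certifies $K$.

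If $D+D^\top\succ0$, then $\Phi_K(\omega)\succ0$ for large $\omega$. The remaining case is $p=1$ and $D=0$. There $C=B_d^\top P$ for some $P\succ0$, because $\mathcal P^+\ne\emptyset$. Either $B_d=0$ and $\mathcal P^+=\mathcal K$, or $CB_d>0$. In the latter case, $\mathcal G_K$ is nonzero, stable, and strictly proper, so $\Phi_K\not\equiv0$. ∎

## V. Compactified Gradient Flow

### A. Metric

For $z\in\mathcal Z$, put $\Gamma=\Upsilon(z)^{-1}$ and $\gamma=\operatorname{tr}\Gamma$. On $\mathcal A_0$, define
$$\langle v,v'\rangle_z=\operatorname{tr}\big(\Gamma\,\mathrm D\Upsilon[v]\,\Gamma\,\mathrm D\Upsilon[v']\big)+\gamma\,\langle v,v'\rangle. \tag{11}$$
Let $\hat G(z)\succ0$ be the associated operator, $\|\cdot\|_z$ the norm, and $\|\cdot\|_z^*$ its dual. The second term makes a separate completion for multi-input systems unnecessary. Its weight $\gamma$ is large enough to give the following inequality, yet small enough that the flow cannot stop at a feasible non-KKT gain.

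**Lemma 4.** *For every $\bar f$ there are $c,\epsilon>0$ and $\vartheta\in(\frac12,1)$ such that*
$$\sqrt\gamma\,\|\nabla f(z)\|_z^*\ge c\,|f(z)-\bar f|^\vartheta \tag{12}$$
*for all $z\in\mathcal Z$ with $|f(z)-\bar f|<\epsilon$.*

*Proof.* Let $\mathcal M$ consist of the pairs $(z,\Upsilon(z)^{1/2})$ with $z\in\mathcal A$, $K\in\mathcal K$, $f_K\le\bar f+1$, $0\preceq T\preceq I$, and $\Upsilon(z)\succeq0$. This set is compact and semialgebraic. It is a smooth graph near each point with $z\in\mathcal Z$ and $f(z)<\bar f+1$.

Let $N=\mathrm D\Upsilon[v]$, and work in an eigenbasis of $\Upsilon$ with eigenvalues $\mu_a$. The first term of $\|v\|_z^2$ is $\sum_{a,b} N_{ab}^2/(\mu_a\mu_b)$. The derivative of $\Upsilon^{1/2}$ has entries $N_{ab}/(\sqrt{\mu_a}+\sqrt{\mu_b})$, and
$$(\sqrt{\mu_a}+\sqrt{\mu_b})^2\le4\max\{\mu_a,\mu_b\}\le4\gamma\mu_a\mu_b.$$
Hence the tangent vector of $\mathcal M$ above $v$ has length at least $\|v\|_z/(2\sqrt\gamma)$. The gradient of $f$ along $\mathcal M$ therefore has norm at most $2\sqrt\gamma\|\nabla f\|_z^*$. Apply Lemma 1. ∎

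### B. Compactified Flow and Main Result

The compactified flow and its intrinsic time are
$$\dot z=-\hat G(z)^{-1}\nabla f(z),\qquad s(t)=\int_0^t\frac{\mathrm d\tau}{\gamma(z(\tau))}. \tag{13}$$

**Theorem 1.** *Under Assumption 1, the following hold for every $z_0=(K_0,T_0)\in\mathcal Z$.*

*(i) The flow (13) has a unique solution in $\mathcal Z$ for all $t\ge0$. The gain $K(t)$ is strictly passivating, with storage function $\frac12x^\top T(t)(I-T(t))^{-1}x$.*

*(ii) $\frac{\mathrm d}{\mathrm dt}f_{K(t)}=-(\|\nabla f\|_z^*)^2$, which vanishes exactly when $K(t)=K^*$. The gain stays in a compact subset of $\mathcal K$.*

*(iii) $\lambda_{\min}(\Upsilon(z(t)))\ge\lambda_{\min}(\Upsilon(z_0))\exp\big(-\sqrt{t(f_{K_0}-f_{K(t)})}\big)$.*

*(iv) The trajectory does not depend on $U$, $V$, or the coordinates chosen on $\mathcal A$.*

*(v) The trajectory has finite length and converges to some $\bar z=(\bar K,\bar T)$ with $\bar K\in\mathcal K$. For some $a,c>0$ and all $t\ge0$,*
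$$\|z(t)-\bar z\|\le c(1+s(t))^{-a},\qquad f_{K(t)}-f_{\bar K}\le c(1+s(t))^{-1-2a}.$$

*(vi) If $\bar K\in\mathcal P^0$, then $\bar K$ is a KKT point, and (5) holds for every certificate of $\bar K$. Moreover,*
$$\langle\nabla f_{\bar K},K-\bar K\rangle\ge-c\|K-\bar K\|^2\qquad\text{for all }K\in\mathcal P^0\text{ near }\bar K. \tag{14}$$
*In this case the margin satisfies $\delta(t)\ge c/(1+t)$, and $s(t)\to\infty$.*

*(vii) If $p=1$ or $D+D^\top\succ0$, then always $\bar K\in\mathcal P^0$. For other systems, $\bar K\in\mathcal P^0$ whenever $0\prec\bar T\prec I$, or the limiting closed loop is minimal, or $\det\Phi_{\bar K}\not\equiv0$.*

Appendix A contains the proof. Statements (i)–(iv) carry the guarantees of [1] over to the new flow, and (v)–(vii) are the improvement. Convergence is now a conclusion, the full KKT condition replaces symmetry, and the margin decays at most like $1/t$.

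Inequality (14) expresses stationarity directly in the gain space. In particular, $\bar K=K^*$ or $\bar K\in\partial\mathcal P^+$. Finally, $\gamma\|\dot z\|^2\le\|\dot z\|_z^2=-\langle\nabla f,\dot z\rangle$ gives $\|\mathrm dz/\mathrm ds\|\le\|\nabla f_K\|$. The rates in (v) thus refer to a parameterization whose speed is at most that of the ordinary policy gradient flow.

### C. Implementation

By Lemma 2, every initial point of (4) gives an initial point of (13), and both flows have the same dimension. The explicit Euler method is
$$z_{k+1}=z_k-\alpha\,\hat G(z_k)^{-1}\nabla f(z_k). \tag{15}$$

**Theorem 2.** *Let Assumption 1 hold. For every $f_0$ there is $\bar\alpha>0$ such that, for all $\alpha\in(0,\bar\alpha]$ and all $z_0\in\mathcal Z$ with $f(z_0)\le f_0$, the iterates (15) stay in $\mathcal Z$, their cost is nonincreasing, and $\sum_k\|z_{k+1}-z_k\|<\infty$. The limit satisfies Theorem 1(vii). If $\bar K\in\mathcal P^0$, then (14) holds, (5) holds for every certificate, and $\delta_k\ge c/(1+k)$.*

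The proof is in Appendix B. The admissible step size does not depend on the initial margin, and no projection or line search is needed.

## VI. Limit Points of the Lifted Flow

**Theorem 3.**

*(a) Under Assumption 1, suppose that $K(t)\to\bar K$ along (4) and that $Z(t)$ and $Z(t)^{-1}$ are bounded. Then $\bar K$ is a KKT point.*

*(b) There is a system with $n=m=p=5$ that satisfies Assumption 1, and a solution of (4), such that the accumulation points of $K(t)$ form a circle in $\mathcal K\cap\mathcal P^0$ that contains no KKT point. In this example, $\mathcal P^0$ is convex, $Z(t)$ is constant, and all closed loops are minimal.*

*Proof of (a).* We use the Bregman distance and time averages, as in [3], [5]. Fix $(Z',W')\in\mathcal L^+$ with coordinates $\theta'$. The function
$$\mathcal D=\mathcal B(\theta')-\mathcal B(\theta)-\nabla\mathcal B(\theta)^\top(\theta'-\theta)$$
is nonnegative, and (4) gives
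$$\dot{\mathcal D}=\big\langle\nabla f_K+\Pi_{\mathcal T}\dot K,\ (W'-KZ')Z^{-1}\big\rangle,\qquad\int_0^\infty\|\Pi_{\mathcal T}\dot K\|^2\,\mathrm dt\le f_{K(0)}.$$
Let $\bar P\succ0$ be an accumulation point of $t^{-1}\int_0^tZ^{-1}$ as $t\to\infty$. It certifies $\bar K$, since $q_K(x,Px,d)$ is affine in $P$. Integrate $\dot{\mathcal D}$, divide by $t$, and pass to the limit along the same sequence. The term with $\Pi_{\mathcal T}\dot K$ vanishes by the Cauchy–Schwarz inequality. This gives (5) on $\mathcal L^+$, and by density on $\mathcal L^0$. ∎

Part (a) strengthens [1, Theorem 2(vii)] for the unchanged flow. Part (b), proved in Appendix C, shows that Theorem 1(v) is false for (4), so the flow has to be changed. For the same system, every solution of (13) converges to a KKT point.

## VII. Discussion and Limitations

Some exception in Theorem 1(vii) is needed, because $\mathcal K\cap\mathcal P^0$ need not be closed in $\mathcal K$. Take
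$$A=\begin{bmatrix}-1&1&0\\-1&0&1\\0&0&-1\end{bmatrix},\quad B_u=R=I_3,\quad B_d=C^\top=[e_1\ e_2],\quad D=0,\quad Q=0.$$
Certificates have the form $P=\operatorname{diag}(1,1,\pi)$. For $K=\epsilon e_2e_2^\top$,
$$A_K^\top P+PA_K=\operatorname{diag}\Big(-2,\begin{bmatrix}-2\epsilon&1\\1&-2\pi\end{bmatrix}\Big).$$
Thus $K\in\mathcal P^+$ for every $\epsilon>0$, whereas $K^*=0\notin\mathcal P^0$, and (2) has no minimizer. For limits outside $\mathcal P^0$, Theorem 1 asserts convergence but no stationarity.

The method remains local, and a KKT point need not be a minimizer. The exponent $a$ is not explicit, and in the original time $t$ the guaranteed rate is only a negative power of $\log t$. The trajectory in Theorem 3(b) is constructed on a stable manifold, so we do not claim that this behavior is typical. No numerical experiments are reported.

## VIII. Conclusion and Outlook

The lifted flow can miss all KKT points, even on a convex passivity region. Compactifying the certificate and adding a Euclidean term weighted by the inverse slack gives a flow and a discretization that always converge, and whose feasible limits are KKT points. Explicit rates and the avoidance of saddle points remain to be studied.

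## Appendix A: Proof of Theorem 1

*Statements (i)–(iv).* The vector field is analytic on $\mathcal Z$, so a unique maximal solution exists, and the chain rule gives (ii). For (iii), we follow [1]. By (11), $\|\Gamma^{1/2}\dot\Upsilon\Gamma^{1/2}\|\le\|\dot z\|_z$. Hence $|\frac{\mathrm d}{\mathrm dt}\log(\xi^\top\Upsilon\xi)|\le\|\dot z\|_z$ for every fixed $\xi\ne0$. By (ii) and the Cauchy–Schwarz inequality,
$$\int_0^t\|\dot z\|_z\,\mathrm d\tau\le\sqrt{t(f_{K_0}-f_{K(t)})}.$$
This proves (iii). By (ii), (iii), and Lemma 2, the solution stays in a compact subset of $\mathcal Z$ on bounded time intervals, which proves (i). Definition (11) uses no coordinates on $\mathcal A$. Changing $V$ leaves $\mathcal A$ unchanged, and changing $U$ conjugates $\Upsilon$ by a constant orthogonal matrix. This proves (iv).

*Statement (v).* Let $\bar f=\lim f_{K(t)}$ and $e=f_{K(t)}-\bar f$. If $e$ vanishes at some time, the solution is constant. Otherwise, (11) and (12) give, for large $t$,
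$$-\dot e=\|\dot z\|_z\|\nabla f\|_z^*\ge\sqrt\gamma\,\|\dot z\|\,\|\nabla f\|_z^*\ge c\|\dot z\|e^\vartheta.$$
Hence $\int_t^\infty\|\dot z\|\le c\,e(t)^{1-\vartheta}$, so the length is finite. Also, (12) gives $\mathrm de/\mathrm ds\le-ce^{2\vartheta}$, so $e\le c(1+s)^{-1/(2\vartheta-1)}$. Both rates follow with $a=(1-\vartheta)/(2\vartheta-1)$.

*Statement (vi).* Call $(v,\kappa)\in\mathcal A_0\times\mathbb R$ *inward* if $\mathrm D\Upsilon(\bar z)[v]+\kappa\Upsilon(\bar z)\succ0$. For an inward pair and $z\in\mathcal Z$ near $\bar z$,
$$\mathcal V(z):=\operatorname{tr}\big(\Gamma\,\mathrm D\Upsilon(z)[v]\big)+\kappa(n+r)=\big\langle\Gamma,\mathrm D\Upsilon(z)[v]+\kappa\Upsilon(z)\big\rangle\ge c\gamma. \tag{16}$$
Using $\dot\Gamma=-\Gamma\,\mathrm D\Upsilon[\dot z]\,\Gamma$ and $\langle\dot z,v\rangle_z=-\langle\nabla f,v\rangle$, we obtain, for large $t$,
$$\dot{\mathcal V}=\langle\nabla f,v\rangle+\gamma\langle\dot z,v\rangle+\operatorname{tr}\big(\Gamma\,\mathrm D^2\Upsilon[\dot z,v]\big)\le\langle\nabla f,v\rangle+c\|\dot z\|\mathcal V. \tag{17}$$
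By (v), the integrating factor $\exp(-c\int\|\dot z\|)$ stays between two positive constants. If $\langle\nabla f(\bar z),v\rangle<0$, then (17) would force $\mathcal V\to-\infty$, contradicting (16).

Consequently, the subspace
$$\big\{\big(-\langle\nabla f(\bar z),v\rangle,\ \mathrm D\Upsilon(\bar z)[v]+\kappa\Upsilon(\bar z)\big)\ \big|\ v\in\mathcal A_0,\ \kappa\in\mathbb R\big\}$$
misses the open cone of pairs consisting of a positive number and a positive definite matrix. By separation, it is orthogonal to some nonzero $(\mu,X)$ with $\mu\ge0$ and $X\succeq0$. That is, $\langle X,\Upsilon(\bar z)\rangle=0$ and (7) holds with $g=\mu\nabla f_{\bar K}$. If $X=0$, then $\nabla f_{\bar K}=0$, and (5) and (14) are trivial. Otherwise, Proposition 1 gives $\mu>0$, (5), and (14).

An inward pair exists. If not, separation would give a nonzero $X\succeq0$ satisfying the hypotheses of Proposition 1 with $g=0$, which is impossible. For this pair, (16) and (17) give $\gamma\le c(1+t)$. Hence $s(t)\ge c\log(1+t)$, and Lemma 2 gives $\delta\ge c/(1+t)$.

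*Statement (vii).* If $0\prec\bar T\prec I$, then $\bar T(I-\bar T)^{-1}$ certifies $\bar K$ by (6). The other cases follow from Lemma 3. ∎

## Appendix B: Proof of Theorem 2

On $\{z\in\mathcal Z\mid f(z)\le f_0\}$, both $\Upsilon$ and $\nabla f$ are bounded, so $\gamma\ge c$. Put $\Delta_k=z_{k+1}-z_k$ and $\rho_k=\|\Delta_k\|_{z_k}$. If $z_k$ lies in this set, then
$$\rho_k=\alpha\|\nabla f(z_k)\|^*_{z_k}\le c\alpha,\qquad\gamma_k\|\Delta_k\|^2\le\rho_k^2.$$
For small $\bar\alpha$, the step stays in a fixed compact subset of $\mathcal K\times\mathbb S^n$. Taylor's theorem then gives
$$f(z_{k+1})\le f(z_k)-\rho_k^2/\alpha+c\rho_k^2\le f(z_k)-\rho_k^2/(2\alpha), \tag{18}$$
$$\Gamma_k^{1/2}\Upsilon(z_{k+1})\Gamma_k^{1/2}=I+\Gamma_k^{1/2}\mathrm D\Upsilon[\Delta_k]\Gamma_k^{1/2}+O(\rho_k^2).$$
The middle term in the second line has norm at most $\rho_k$. Thus $z_{k+1}\in\mathcal Z$ for small $\bar\alpha$, and induction applies. Inverting gives
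$$\Gamma_{k+1}=\Gamma_k-\Gamma_k\mathrm D\Upsilon[\Delta_k]\Gamma_k+O(\gamma_k\rho_k^2),\qquad\gamma_{k+1}\le2\gamma_k. \tag{19}$$

Let $e_k=f(z_k)-\lim_jf(z_j)$. Unless the sequence is eventually constant, (12) and (18) give $e_k-e_{k+1}\ge c\|\Delta_k\|e_k^\vartheta$ with $e_k>0$ for large $k$. By concavity, $\|\Delta_k\|\le c(e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta})$. Hence $\sum\|\Delta_k\|<\infty$, and (18) gives $\sum\rho_k^2<\infty$.

For an inward pair at the limit, (15), (16), and (19) yield, for large $k$,
$$\mathcal V(z_{k+1})\le\big(1+c\|\Delta_k\|+c\rho_k^2\big)\mathcal V(z_k)+\alpha\langle\nabla f(z_k),v\rangle.$$
The product of the factors in parentheses converges. This inequality therefore replaces (17), and the proofs of (vi) and (vii) apply. ∎

## Appendix C: Proof of Theorem 3(b)

Symbols introduced here are local to this appendix. We construct a rotationally symmetric problem and a solution whose angle grows like $\log t$.

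*Step 1: the system.* Let $\rho=1/250$ and $y=2/35$. The parameters $\sigma\in(0,1)$ and $\tau>0$ are fixed in Step 3. Put
$$N=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad R_0=\begin{bmatrix}1&3/2\\3/2&4\end{bmatrix},\quad A_0=N-\tfrac12R_0^{-1}N,\quad Q_0=I-\tfrac14NR_0^{-1}N.$$
Since $\operatorname{tr}R_0^{-1}=20/7<4$, we have $Q_0\succ0$. Define
$$\tilde A=\operatorname{diag}(A_0,A_0,-\tau),\qquad\tilde Q=\operatorname{diag}(Q_0,Q_0,0),$$
$$\tilde R=\operatorname{diag}(R_0,R_0,\rho/\tau),\qquad\Sigma=\operatorname{diag}(I+\sigma N,I+\sigma N,2y).$$
With $L=\Sigma^{-1/2}$, take
$$A=L\tilde AL^{-1},\quad B_u=B_d=L^2,\quad C=I,\quad D=0,\quad Q=L^{-1}\tilde QL^{-1},\quad R=L\tilde RL.$$
The equality constraint forces $Z=L^2$. Use the variable $M=LKL-\tilde A=S+J$, with $S$ symmetric and $J$ skew-symmetric. Then $\bar N=-2LSL$, so $\mathcal P^0=\{S\succeq0\}$ and $\mathcal P^+=\{S\succ0\}$. Assumption 1 holds, and every closed loop is minimal.

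The space $\mathcal T$ consists of all skew-symmetric matrices, so the metric of (4) is
$$\operatorname{tr}\big((S^{-1}\mathrm dS)^2\big)+\|L^{-1}\mathrm dJ\,L^{-1}\|^2. \tag{20}$$
Let $\hat A=\operatorname{diag}(N,N,-\tau)$ and $\hat N=\operatorname{diag}(N,N,0)$. Then
$$\tilde Q+(M+\tilde A)^\top\tilde R(M+\tilde A)=(M+\hat A)^\top\tilde R(M+\hat A)-\tfrac12(M^\top\hat N+\hat NM).$$
Up to an additive constant, the cost is therefore
$$f(M)=\operatorname{tr}\big((M+\hat A)^\top\tilde R(M+\hat A)Y(M)\big),\qquad MY+YM^\top=\Sigma.$$
Both $f$ and (20) are invariant under conjugation by $O_\phi=\operatorname{diag}(e^{\phi\Xi}\otimes I_2,1)$, where $\Xi=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$.

*Step 2: the circle.* Let $\bar M=\operatorname{diag}(M_1,M_2,\tau)$ with
$$M_1=\begin{bmatrix}2&1\\-1&0\end{bmatrix},\qquad M_2=\begin{bmatrix}4&-1\\1&0\end{bmatrix}.$$
The corresponding gain lies in $\mathcal K\cap\mathcal P^0$. We have $\bar Y=Y(\bar M)=\operatorname{diag}(Y_1,Y_2,y/\tau)$, where
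$$Y_1=\begin{bmatrix}1/2&-1/2\\-1/2&3/2+\sigma\end{bmatrix},\qquad Y_2=\begin{bmatrix}1/4&1/2\\1/2&9/4-\sigma\end{bmatrix}.$$
The equation $\bar M^\top X+X\bar M=(\bar M+\hat A)^\top\tilde R(\bar M+\hat A)$ is solved by $X=\operatorname{diag}(2I+2N,7I,0)$. Put
$$E=\tilde R(\bar M+\hat A)-X=\operatorname{diag}\Big(\begin{bmatrix}0&0\\1&1\end{bmatrix},\begin{bmatrix}0&0\\14&-7\end{bmatrix},0\Big).$$
Since $f(\bar M)=\operatorname{tr}(X\Sigma)$,
$$f(\bar M+\Delta)-f(\bar M)=\operatorname{tr}\big((\Delta^\top\tilde R\Delta+2\Delta^\top E)\,Y(\bar M+\Delta)\big). \tag{21}$$
Hence
$$\nabla f(\bar M)=2E\bar Y=\operatorname{diag}(0,h_1,0,h_2,0),\qquad h_1=2+2\sigma,\quad h_2=14\sigma-\tfrac{35}2<0.$$
Increasing the fourth diagonal entry of $\bar M$ is feasible and decreases $f$ to first order. By symmetry, no point of the circle $\{O_\phi\bar MO_\phi^\top\}$ satisfies (5).

*Step 3: the second variation.* Order the indices as $(1,3,5\mid2,4)$ and write
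$$S=\begin{bmatrix}S_0&S_0v\\v^\top S_0&\zeta+v^\top S_0v\end{bmatrix},\qquad v\in\mathbb R^{3\times2},\quad\zeta\in\mathbb S^2,\quad w=(S_0,J).$$
Then $\bar M$ corresponds to $(\bar w,0,0)$ with $\bar S_0=\operatorname{diag}(2,4,\tau)$. At this point, $\nabla_wf=0$, $\nabla_vf=0$, and $\nabla_\zeta f=h:=\operatorname{diag}(h_1,h_2)$. The rotations act linearly on each of $w$, $v$, and $\zeta$. Denote their generator by $\mathcal R$.

Let $\Delta$ be the first-order change of $M$ caused by a change of $(w,v)$. By (21), the quadratic Taylor term of $f$ in $(w,v)$ is
$$f_2=\operatorname{tr}(\Delta^\top\tilde R\Delta\bar Y)+2\operatorname{tr}(\Delta^\top EY')+\operatorname{tr}(hv^\top\bar S_0v),$$
where $\bar MY'+Y'\bar M^\top=-\Delta\bar Y-\bar Y\Delta^\top$. In the original block partition of sizes $2,2,1$, this form splits into one term for each pair of blocks. We evaluate the terms at $\sigma=1$, where $h_1=4$ and $h_2=-7/2$, and then use continuity.

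For $v=0$ and $\Delta_{ii}=\left[\begin{smallmatrix}a&b\\-b&0\end{smallmatrix}\right]$, the terms of the first two diagonal blocks are
$$\tfrac12a^2-2ab+5b^2\qquad\text{and}\qquad\tfrac14a^2+2ab+\tfrac{31}4b^2.$$
The third is $\rho y\Delta_{33}^2/\tau^2$. All three are positive definite.

For $v=0$ and the pair $\{1,2\}$, write $\Delta_{12}=\left[\begin{smallmatrix}x_1&x_3\\-x_4&x_5\end{smallmatrix}\right]$ and $\Delta_{21}=\left[\begin{smallmatrix}x_2&x_4\\-x_3&-x_5\end{smallmatrix}\right]$. Then
$$24Y'_{12}=\begin{bmatrix}-x_1-2x_2-5x_5&-2x_1+2x_2+5x_3-17x_4-24x_5\\-2x_1+2x_2-7x_3-5x_4+6x_5&-7x_1-2x_2-28x_3+34x_4+41x_5\end{bmatrix}.$$
With $\ell=2x_3-x_4-2x_5$, twelve times the term equals
$$3(x_1+\ell)^2+6(x_2+\ell)^2+38(x_3-x_4)^2-150(x_3-x_4)x_5+364x_5^2.$$
Since $75^2<38\cdot364$, its kernel is spanned by $(-2,-2,2,2,0)$, which is $\mathcal R\bar w$. By invariance, this vector lies in the kernel for every $\sigma$.

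For the pairs $\{i,3\}$, allow $v\ne0$ and write $\Delta_{3i}=a^\top$ and $\Delta_{i3}=b$ with $a,b\in\mathbb R^2$. Then
$$a_2+b_2=2\tau v_{3i},\qquad Y'_{i3}=-(M_i+\tau I)^{-1}(Y_ia+yb/\tau).$$
As $\tau\to\infty$, the term multiplied by $\tau$ tends to
$$\rho\,a^\top Y_ia+y\,b^\top R_0b+\tfrac14h_i(a_2-b_2)^2.$$
Minimizing over $a_1$ and $b_1$ leaves $\epsilon_ia_2^2+0.1\,b_2^2+\frac14h_i(a_2-b_2)^2$, with $\epsilon_1=0.008$ and $\epsilon_2=0.001$. For fixed $a_2+b_2$, this has a nondegenerate stationary point with value $\alpha_i(\tau v_{3i})^2$, where
$$\alpha_i=\epsilon_i+0.1-\frac{(\epsilon_i-0.1)^2}{\epsilon_i+0.1+h_i}.$$
Thus $\alpha_1\in(0.105,0.106)$ and $\alpha_2\in(0.103,0.104)$. For $\beta_i=h_i-2\alpha_i$, we get $\beta_1\beta_2<-3.788\cdot3.706<-14=h_1h_2$.

Let $\mathcal N$ be the orthogonal complement of $\mathcal R\bar w$ in the metric $\operatorname{tr}((S_0^{-1}\mathrm dS_0)^2)+\|L^{-1}\mathrm dJ\,L^{-1}\|^2$ at $\bar w$. By continuity, we can fix $\sigma<1$ close to one and $\tau$ large so that the following hold.

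- At $v=0$, the form $f_2$ is nondegenerate on $\mathcal N$.
- Its stationary value over $\mathcal N$ is $\mathcal Q(v)=\tau(\alpha_1v_{31}^2+\alpha_2v_{32}^2)+\mathcal Q_0$, where the quadratic form $\mathcal Q_0$ involves only the first two rows of $v$.
- The perturbed coefficients satisfy
$$\alpha_2<\alpha_1,\qquad\beta_1>0,\qquad h_1+h_2>0,\qquad\beta_1\beta_2<h_1h_2<0. \tag{22}$$

*Step 4: reduction of the flow.* The metric (20) is the sum of the above metric in $w$ and
$$2\operatorname{tr}(\zeta^{-1}\mathrm dv^\top S_0\,\mathrm dv)+\operatorname{tr}\big((\zeta^{-1}\mathrm d\zeta)^2\big).$$
Represent $M$ as the rotation by $\phi$ of a point $(w,v,\zeta)$ with $w\in\bar w+\mathcal N$. The flow becomes
$$\begin{aligned}\dot w+\dot\phi\,\mathcal Rw&=-\operatorname{grad}_wf,\\ \dot v+\dot\phi\,\mathcal Rv&=-\tfrac12S_0^{-1}(\nabla_vf)\zeta,\\ \dot\zeta+\dot\phi\,\mathcal R\zeta&=-\zeta(\nabla_\zeta f)\zeta.\end{aligned} \tag{23}$$
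Since $\dot w\in\mathcal N$, the first equation determines both $\dot w$ and $\dot\phi$. This gives an analytic system for $(w,v,\zeta)$ on a full neighborhood of the equilibrium $(\bar w,0,0)$. The rows of its linearization for $v$ and $\zeta$ vanish. The $w$-block is self-adjoint and nonsingular, hence hyperbolic.

The center manifold theorem [17, Theorem 3.2.1] gives a locally invariant $C^6$ graph $w=\psi(v,\zeta)$ tangent to the kernel of the linearization. In particular, $\mathrm D_v\psi(0,0)[v]$ is the stationary point of $f_2(\cdot,v)$ on $\mathcal N$. On this graph, substitute $v=\varepsilon\hat v$ and $\zeta=\varepsilon^2\hat\zeta$. Then
$$\nabla_vf=\varepsilon\nabla\mathcal Q(\hat v)+O(\varepsilon^2),\qquad\nabla_\zeta f=h+O(\varepsilon),\qquad\dot w=O(\varepsilon^3)+O(\varepsilon)\dot\phi.$$
Pair the first equation of (23) with $\mathcal Rw$ in the $w$-metric. Invariance of $f$ gives $-\mathrm D_wf[\mathcal Rw]=\langle\nabla_vf,\mathcal Rv\rangle+\langle\nabla_\zeta f,\mathcal R\zeta\rangle$. Therefore
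$$\dot\phi=\varepsilon^2\big(\omega+O(\varepsilon)\big),\qquad\omega=\frac{\langle\nabla\mathcal Q(\hat v),\mathcal R\hat v\rangle+\langle h,\mathcal R\hat\zeta\rangle}{\iota}, \tag{24}$$
where $\iota>0$ is the squared length of $\mathcal R\bar w$.

Set $\varepsilon=t^{-1/2}$, and let a prime denote differentiation with respect to $\log t$. We obtain the autonomous system
$$\begin{aligned}\hat v'&=\tfrac12\hat v-\tfrac12\bar S_0^{-1}\nabla\mathcal Q(\hat v)\hat\zeta-\omega\mathcal R\hat v+O(\varepsilon),\\ \hat\zeta'&=\hat\zeta-\hat\zeta h\hat\zeta-\omega\mathcal R\hat\zeta+O(\varepsilon),\\ \varepsilon'&=-\varepsilon/2.\end{aligned} \tag{25}$$
It is $C^2$ across $\varepsilon=0$, because it arises from $C^6$ functions by factoring out at most four powers of $\varepsilon$.

*Step 5: a rotating solution.* Put $\kappa=\sqrt{-\beta_1\beta_2}$ and $\omega_0=\kappa/(h_1+h_2)>0$. On $\mathbb S^2$, the map $\mathcal R\Psi=\Xi\Psi-\Psi\Xi$ is skew-adjoint. Hence
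$$\Psi+\omega_0\mathcal R\Psi=h$$
has a unique solution $\Psi\in\mathbb S^2$, and $\operatorname{tr}\Psi=h_1+h_2$. The identity $\Xi\Psi+\Psi\Xi=(\operatorname{tr}\Psi)\Xi$ gives
$$\Psi(I-2\omega_0\Xi)=h-\kappa\Xi. \tag{26}$$
By (22), the right side has determinant $h_1h_2+\kappa^2>0$. Thus $\Psi\succ0$.

Take $\varepsilon=0$ and $\hat\zeta=\Psi^{-1}$. Let the first two rows of $\hat v$ vanish, and let its third row be $u^\top=\mu(\kappa,-\beta_1)$. The numerator in (24) is then
$$2\tau\mu^2(\alpha_1-\alpha_2)\kappa\beta_1-\omega_0\operatorname{tr}\big((\Psi^{-1}\mathcal R\Psi)^2\big).$$
The trace is nonnegative, and the coefficient of $\mu^2$ is positive by (22). We can therefore choose $\mu>0$ so that $\omega=\omega_0$.

The right side of the second equation of (25) now equals $\hat\zeta(\Psi+\omega_0\mathcal R\Psi-h)\hat\zeta=0$. That of the first vanishes exactly when
$$\Psi(I-2\omega_0\Xi)u=2\operatorname{diag}(\alpha_1,\alpha_2)u.$$
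By (26), this reads $(\operatorname{diag}(\beta_1,\beta_2)-\kappa\Xi)u=0$, which holds by the choice of $u$ and $\kappa$. We have thus found an equilibrium of (25).

Because $\varepsilon'=-\varepsilon/2$, the stable subspace of this equilibrium is not contained in $\{\varepsilon=0\}$. The local stable manifold is tangent to this subspace, whether or not the equilibrium is hyperbolic [17, Theorem 3.2.1]. It therefore contains a solution with $\varepsilon>0$ that converges to the equilibrium.

For large $t$, this solution has $S_0\succ0$ and $\zeta=\hat\zeta/t\succ0$. After a shift of time, it defines a solution of (4) in $\mathcal L^+$. Along it, $(w,v,\zeta)\to(\bar w,0,0)$, while $\phi(t)/\log t\to\omega_0>0$ by (24). Its set of accumulation points is exactly the circle of Step 2. ∎
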